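# Replace One Example at a Time: A Short Proof of the LDL-HR Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Geng [2021] bound the classification error of Label Distribution Learning (LDL) in two ways, through the **highest label** and through the **rest label description degrees**. We give one short proof of both bounds. It has two steps. First, we compare the error of one model with the loss of another by looking at only two labels. Second, we use that comparison to replace the training examples, one at a time, by random linear terms. The proof needs no Lipschitz constant for the loss, no separate symmetrization step, no Khintchine inequality and no union bound. The only result it quotes is McDiarmid's inequality. All four theorems of Wang and Geng follow, and for $m$ labels the factor $4\sqrt2\,m^2$ in their complexity term drops to $2m$.

## 1 Introduction

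In Label Distribution Learning (LDL) [Geng, 2016], the supervision for an instance is a probability vector over the labels. A learned model is often used as a classifier, by predicting the label to which it gives the largest degree. Wang and Geng [2019] show that a good $L_1$-norm fit to the whole vector gives an error close to the Bayes error. For their LDL-HR method, Wang and Geng [2021] split the vector into the highest label and the remaining degrees, and show that fitting either part controls the error. Their Theorems 1 and 2 are population bounds. Their Theorems 3 and 4, our main target, are uniform finite-sample bounds for the maximum entropy model.

Bounds of this kind are usually proved in **three stages**. First, the error, which is discontinuous in the parameters, is bounded by a Lipschitz loss. Second, symmetrization leads to the Rademacher complexity of that loss [Bartlett and Mendelson, 2002]. Third, a vector contraction inequality removes the loss [Maurer, 2016; Cortes *et al.*, 2016]. That inequality rests on an induction and on Khintchine's inequality. The $L_\infty$-norm version of Foster and Rakhlin [2019] has a better dependence on the number of labels, at the price of logarithmic factors and a chaining argument.

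We merge these stages by comparing a worst-case model with an **independent copy** of itself. The expected error of the model equals the expected error of the copy at a training example. At that example, the error of the copy can be compared directly with the loss of the model.

The ingredients have precedents. Lemma 1 is the classical plug-in argument [Devroye *et al.*, 1996; Wang and Geng, 2019] with its slack term kept, as in the additive margin loss of Cortes *et al.* [2016]. Comparing the error of one classifier with the loss of a nearby one is familiar from margin theory [Schapire *et al.*, 1998]. Resampled copies of a learned model are standard in stability and Wasserstein bounds [Bousquet and Elisseeff, 2002; Rodríguez-Gálvez *et al.*, 2021]. Replacing one term at a time, and removing an absolute value by splitting a maximum in two, are due to Meir and Zhang [2003] and were extended to vectors by Maurer [2016].

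This paper makes two contributions. First, it combines these ideas into a single replacement step that leads from the classification error straight to a linear function of the parameters. Second, it obtains both finite-sample bounds on one event and with smaller constants.

## 2 Preliminaries

### 2.1 Notations

Instances lie in $\mathcal X\subset\mathbb R^q$ and satisfy $\|\boldsymbol x\|_2\le\Lambda_1$. Labels are identified with $[m]=\{1,\dots,m\}$, where $m\ge2$. The **description degree** of label $j$ is $d_{\boldsymbol x}^j=\mathbb P(y=j\mid\boldsymbol x)$. The training instances $\boldsymbol x_1,\dots,\boldsymbol x_n$ are independent draws from the law $\mathcal D$ of $\boldsymbol x$. Write

$$y_{\boldsymbol x}=\arg\max_j d_{\boldsymbol x}^j,\qquad y'_{\boldsymbol x}=\arg\max_{j\ne y_{\boldsymbol x}}d_{\boldsymbol x}^j,\qquad \bar d_{\boldsymbol x}^j=\mathbb I(j=y_{\boldsymbol x})$$

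for the highest label, the second highest label and the degenerated label distribution. Ties are broken by any fixed measurable rule. Predicting $y_{\boldsymbol x}$ has the Bayes error $L_1^*=\mathbb E[1-d_{\boldsymbol x}^{y_{\boldsymbol x}}]$, and predicting $y'_{\boldsymbol x}$ has error $L_2^*=\mathbb E[1-d_{\boldsymbol x}^{y'_{\boldsymbol x}}]$.

We use **McDiarmid's inequality** [McDiarmid, 1989] in the following form. Let $Z$ be a measurable function of $n$ independent variables, such that changing one variable changes $Z$ by at most $1$. Then, for $\delta\in(0,1)$, we have $Z\le\mathbb EZ+\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

### 2.2 LDL and Classification

An LDL function $h:\mathcal X\to\mathbb R^m$ predicts $f(\boldsymbol x)=\arg\max_j h_{\boldsymbol x}^j$. Its error at $\boldsymbol x$ and its overall error are

$$e_h(\boldsymbol x)=1-d_{\boldsymbol x}^{f(\boldsymbol x)},\qquad R(h)=\mathbb P(f(\boldsymbol x)\ne y)=\mathbb E\,e_h(\boldsymbol x).$$

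Its losses on the highest label and on the rest degrees are

$$\alpha_h(\boldsymbol x)=\sum_j|h_{\boldsymbol x}^j-\bar d_{\boldsymbol x}^j|,\qquad \beta_h(\boldsymbol x)=\sum_{j\ne y_{\boldsymbol x}}|h_{\boldsymbol x}^j-d_{\boldsymbol x}^j|.$$

Let $\hat R(h)$ and $\bar R(h)$ be the training averages of $\alpha_h$ and $\beta_h$. Theorems 1 and 2 of Wang and Geng [2021] are the bounds

$$R(h)\le L_1^*+\mathbb E\,\alpha_h(\boldsymbol x),\qquad R(h)\le L_2^*+\mathbb E\,\beta_h(\boldsymbol x).\tag{1}$$

Next, let $\mathcal W$ be the set of matrices $\boldsymbol W=[\boldsymbol w_1,\dots,\boldsymbol w_m]$ with $\|\boldsymbol w_j\|_2\le\Lambda_2$ for all $j$. The class $\mathcal H$ consists of the maximum entropy models

$$h_{\boldsymbol x}^j=\frac{\exp(\boldsymbol w_j\cdot\boldsymbol x)}{\sum_k\exp(\boldsymbol w_k\cdot\boldsymbol x)},\qquad \boldsymbol W\in\mathcal W.$$

We identify such a model with its matrix and write $e_{\boldsymbol W}$, $R(\boldsymbol W)$, and so on. Theorems 3 and 4 of Wang and Geng [2021] state that each of the following holds for all $h\in\mathcal H$ with probability at least $1-\delta$:

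$$R(h)\le\hat R(h)+\frac{4\sqrt2m^2\Lambda_1\Lambda_2}{\sqrt n}+\Big(1-\frac1n\sum_{i=1}^nd_{\boldsymbol x_i}^{y_{\boldsymbol x_i}}\Big)+2\sqrt{\frac{\ln(4/\delta)}{2n}},\tag{2}$$

$$R(h)\le\bar R(h)+\frac{4\sqrt2m^2\Lambda_1\Lambda_2}{\sqrt n}+\Big(1-\frac1n\sum_{i=1}^nd_{\boldsymbol x_i}^{y'_{\boldsymbol x_i}}\Big)+2\sqrt{\frac{\ln(4/\delta)}{2n}}.\tag{3}$$

There is nothing to prove for $\delta\ge1$, so we take $\delta\in(0,1)$.

## 3 The Replacement Method

This section states the two steps of the argument. All proofs are given in full in the **Supplementary Material** at the end of the paper.

### 3.1 Compare Two Labels

To treat Eqs. (2) and (3) together, define the **combined loss**

$$\ell_h(\boldsymbol x)=\min\Big\{1,\ \ 1-d_{\boldsymbol x}^{y_{\boldsymbol x}}+\alpha_h(\boldsymbol x),\ \ 1-d_{\boldsymbol x}^{y'_{\boldsymbol x}}+\beta_h(\boldsymbol x)\Big\}.\tag{4}$$

It takes values in $[0,1]$. It also includes the errors of the two reference labels, so $L_1^*$ and $L_2^*$ never have to be estimated separately.

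**Lemma 1.** *For every LDL function $h$, instance $\boldsymbol x$ and label $j$,*

$$1-d_{\boldsymbol x}^j\le\ell_h(\boldsymbol x)+\max_kh_{\boldsymbol x}^k-h_{\boldsymbol x}^j.$$

Lemma 1 says that the error of any label exceeds the loss by at most its gap to the top predicted degree. For $j=f(\boldsymbol x)$ the gap is zero, and taking expectations gives both bounds in Eq. (1). Taking $j$ to be the prediction of a second model leads to the next lemma.

**Lemma 2.** *For all $\boldsymbol U,\boldsymbol V\in\mathcal W$ and every instance $\boldsymbol x$,*

$$e_{\boldsymbol V}(\boldsymbol x)\le\ell_{\boldsymbol U}(\boldsymbol x)+\|(\boldsymbol U-\boldsymbol V)^\top\boldsymbol x\|_\infty.$$

### 3.2 Replace One Example

A training example $\boldsymbol x$ contributes $R(\boldsymbol W)-\ell_{\boldsymbol W}(\boldsymbol x)$ to the total gap between error and loss. Lemma 2 lets us exchange this contribution for a linear function of $\boldsymbol W$.

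**Lemma 3.** *Let $\mathcal W_0\subset\mathcal W$ be finite and nonempty, and let $A:\mathcal W_0\to\mathbb R$ be any function. Let $\boldsymbol x\sim\mathcal D$, and let $\boldsymbol\sigma$ be uniform on $\{-1,1\}^m$ and independent of $\boldsymbol x$. Then*

$$\mathbb E\max_{\boldsymbol W\in\mathcal W_0}\big[A(\boldsymbol W)+R(\boldsymbol W)-\ell_{\boldsymbol W}(\boldsymbol x)\big]\le\mathbb E\max_{\boldsymbol W\in\mathcal W_0}\big[A(\boldsymbol W)+2\boldsymbol\sigma\cdot\boldsymbol W^\top\boldsymbol x\big].\tag{5}$$

Since $A$ is arbitrary, it can hold the contributions of all the other examples, whether or not they have already been replaced.

## 4 Generalization

Applying Lemma 3 to each example in turn, and then McDiarmid's inequality once, gives the main result.

**Theorem A.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$R(h)\le\frac1n\sum_{i=1}^n\ell_h(\boldsymbol x_i)+\frac{2m\Lambda_1\Lambda_2}{\sqrt n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{6}$$

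Theorem A implies Eqs. (2) and (3) term by term. By Eq. (4), its first term is at most each of

$$\hat R(h)+1-\frac1n\sum_id_{\boldsymbol x_i}^{y_{\boldsymbol x_i}}\qquad\text{and}\qquad\bar R(h)+1-\frac1n\sum_id_{\boldsymbol x_i}^{y'_{\boldsymbol x_i}}.$$

For the other two terms, $2m\le4\sqrt2m^2$ and $\ln(1/\delta)\le\ln(4/\delta)$. Thus the two bounds hold simultaneously, under the original assumptions.

## 5 Discussion

Table 1 compares our proof with the Rademacher route. Wang and Geng [2021] place their proofs in a separate supplement, which we have not seen. Their main text explains the terms of Eqs. (2) and (3) as a Rademacher complexity bound and empirical estimates of $L_1^*$ and $L_2^*$. The middle column is the shortest completion of that outline from published tools that we know.

| Task | Rademacher route | This paper |
|---|---|---|
| Relate error to loss | Plug-in inequalities | The same argument (Lemma 1) |
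| Handle the softmax | Lipschitz bound for an $m$-dimensional map | $\tanh t\le t$ for two labels |
| Reach a linear function | Symmetrization, then vector contraction | Replacement (Lemma 3) |
| Bound a norm by a sum with random signs | Khintchine's inequality | $\lvert\mathbb EX\rvert\le\mathbb E\lvert X\rvert$ |
| Bound the linear function | Cauchy–Schwarz | Cauchy–Schwarz |
| Obtain high probability | McDiarmid, Hoeffding and a union bound, for each theorem | McDiarmid, once |

Table 1: The steps of the two proofs.

The main saving is in the third row. The proof of Lemma 3 is about as long as the induction step of the vector contraction inequality alone [Maurer, 2016]. It also does the work of symmetrization, and it starts from the classification error itself.

## 6 Conclusion

The four LDL-HR bounds follow from a two-label comparison and a replacement step. The argument covers the highest label and the rest description degrees at once, and it improves the constants.

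However, we do not claim that the factor $2m$ is optimal. Heavier tools give $\sqrt m$ up to logarithmic factors [Foster and Rakhlin, 2019], and we do not know whether a replacement argument can match that rate.

## References

[Bartlett and Mendelson, 2002] Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[Bousquet and Elisseeff, 2002] Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[Cortes *et al.*, 2016] Corinna Cortes, Vitaly Kuznetsov, Mehryar Mohri, and Scott Yang. Structured prediction theory based on factor graph complexity. In *Advances in Neural Information Processing Systems 29*, 2016. arXiv:1605.06443.

[Devroye *et al.*, 1996] Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

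[Foster and Rakhlin, 2019] Dylan J. Foster and Alexander Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[Geng, 2016] Xin Geng. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 28(7):1734–1748, 2016.

[Maurer, 2016] Andreas Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 2016. arXiv:1605.00251.

[McDiarmid, 1989] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[Meir and Zhang, 2003] Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[Rodríguez-Gálvez *et al.*, 2021] Borja Rodríguez-Gálvez, Germán Bassi, Ragnar Thobaben, and Mikael Skoglund. Tighter expected generalization error bounds via Wasserstein distance. In *Advances in Neural Information Processing Systems 34*, 2021. arXiv:2101.09315.

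[Schapire *et al.*, 1998] Robert E. Schapire, Yoav Freund, Peter Bartlett, and Wee Sun Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5):1651–1686, 1998.

[Wang and Geng, 2019] Jing Wang and Xin Geng. Theoretical analysis of label distribution learning. In *Proceedings of the 33rd AAAI Conference on Artificial Intelligence*, 2019.

[Wang and Geng, 2021] Jing Wang and Xin Geng. Learn the highest label and rest label description degrees. In *Proceedings of the 30th International Joint Conference on Artificial Intelligence*, 2021.

## Supplementary Material

### A Proof of Lemma 1

Drop $\boldsymbol x$ from the notation. Put $a=y_{\boldsymbol x}$, $b=y'_{\boldsymbol x}$ and $\Delta=\max_kh^k-h^j\ge0$. Since $1-d^j\le1$, it suffices by Eq. (4) to show

$$d^a-d^j\le\alpha_h+\Delta\qquad\text{and}\qquad d^b-d^j\le\beta_h+\Delta.$$

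The first is clear if $j=a$, and otherwise

$$d^a-d^j\le1=(1-h^a)+h^j+(h^a-h^j)\le\alpha_h+\Delta.$$

The second is clear if $j\in\{a,b\}$, because then $d^b-d^j\le0$. Otherwise $b$ and $j$ are distinct labels other than $a$, so

$$d^b-d^j=(d^b-h^b)+(h^j-d^j)+(h^b-h^j)\le\beta_h+\Delta.\qquad\blacksquare$$

### B Proof of Lemma 2

Put $\boldsymbol u=\boldsymbol U^\top\boldsymbol x$ and $\boldsymbol v=\boldsymbol V^\top\boldsymbol x$, and let $h$ be the softmax of $\boldsymbol u$. Let $k$ and $j$ be the labels predicted by $\boldsymbol U$ and $\boldsymbol V$, so that $u_k\ge u_j$ and $v_j\ge v_k$. By Lemma 1, $e_{\boldsymbol V}(\boldsymbol x)-\ell_{\boldsymbol U}(\boldsymbol x)\le h^k-h^j$. The right side is zero if $j=k$. Otherwise $h^k+h^j\le1$, and

$$h^k-h^j\le\frac{h^k-h^j}{h^k+h^j}=\tanh\frac{u_k-u_j}2\le\frac{(u_k-u_j)+(v_j-v_k)}2\le\|\boldsymbol u-\boldsymbol v\|_\infty.\qquad\blacksquare$$

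### C Proof of Lemma 3

Let $\boldsymbol U=\boldsymbol U(\boldsymbol x)$ be the first maximizer on the left of Eq. (5), in a fixed ordering of $\mathcal W_0$. Let $\boldsymbol V$ have the same law as $\boldsymbol U$ and be independent of $(\boldsymbol x,\boldsymbol\sigma)$. Then

$$\mathbb EA(\boldsymbol U)=\mathbb EA(\boldsymbol V),\qquad\mathbb ER(\boldsymbol U)=\mathbb ER(\boldsymbol V)=\mathbb E\,e_{\boldsymbol V}(\boldsymbol x).\tag{7}$$

For a fixed $\boldsymbol z\in\mathbb R^m$ we have $z_j=\mathbb E[\sigma_j(\boldsymbol\sigma\cdot\boldsymbol z)]$ for every $j$, and hence

$$\|\boldsymbol z\|_\infty\le\mathbb E|\boldsymbol\sigma\cdot\boldsymbol z|.\tag{8}$$

Write $s(\boldsymbol W)=2\boldsymbol\sigma\cdot\boldsymbol W^\top\boldsymbol x$. By Eq. (7), twice the left side of Eq. (5) equals

$$\begin{aligned}
&\mathbb E\big[A(\boldsymbol U)+A(\boldsymbol V)+2\big(e_{\boldsymbol V}(\boldsymbol x)-\ell_{\boldsymbol U}(\boldsymbol x)\big)\big]\\
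&\quad\le\mathbb E\big[A(\boldsymbol U)+A(\boldsymbol V)+2\|(\boldsymbol U-\boldsymbol V)^\top\boldsymbol x\|_\infty\big]\\
&\quad\le\mathbb E\big[A(\boldsymbol U)+A(\boldsymbol V)+|s(\boldsymbol U)-s(\boldsymbol V)|\big]\\
&\quad\le\mathbb E\big[\max_{\mathcal W_0}(A+s)+\max_{\mathcal W_0}(A-s)\big].
\end{aligned}$$

The first inequality is Lemma 2. The second is Eq. (8), since $\boldsymbol\sigma$ is independent of $(\boldsymbol x,\boldsymbol U,\boldsymbol V)$. The third holds pointwise, for either sign of $s(\boldsymbol U)-s(\boldsymbol V)$. As $\boldsymbol\sigma$ and $-\boldsymbol\sigma$ have the same law, the last line is twice the right side of Eq. (5). $\blacksquare$

### D Proof of Theorem A

First let $\boldsymbol W$ range over a finite nonempty set $\mathcal W_0\subset\mathcal W$, and put

$$Z=\max_{\boldsymbol W}\sum_{i=1}^n\big[R(\boldsymbol W)-\ell_{\boldsymbol W}(\boldsymbol x_i)\big].$$

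Let $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_n$ be uniform on $\{-1,1\}^m$, independent of each other and of the sample. For $i=1,\dots,n$ in turn, replace the $i$-th summand by $2\boldsymbol\sigma_i\cdot\boldsymbol W^\top\boldsymbol x_i$. No replacement decreases the expected maximum: condition on all variables except $(\boldsymbol x_i,\boldsymbol\sigma_i)$, and apply Lemma 3 with $A$ equal to the sum of the other $n-1$ summands. Therefore

$$\mathbb EZ\le2\,\mathbb E\max_{\boldsymbol W}\sum_{j=1}^m\boldsymbol w_j\cdot\sum_{i=1}^n\sigma_{ij}\boldsymbol x_i\le2\Lambda_2\sum_{j=1}^m\mathbb E\Big\|\sum_{i=1}^n\sigma_{ij}\boldsymbol x_i\Big\|_2\le2m\Lambda_1\Lambda_2\sqrt n,$$

by Cauchy–Schwarz and $\mathbb E\|\sum_i\sigma_{ij}\boldsymbol x_i\|_2^2=\sum_i\mathbb E\|\boldsymbol x_i\|_2^2\le n\Lambda_1^2$. Since $\ell_{\boldsymbol W}\in[0,1]$, changing one example changes $Z$ by at most $1$. McDiarmid's inequality and division by $n$ now give Eq. (6) on $\mathcal W_0$, with probability at least $1-\delta$.

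It remains to pass to all of $\mathcal W$. The set $\{(\boldsymbol W,R(\boldsymbol W)):\boldsymbol W\in\mathcal W\}$ lies in a Euclidean space, so it contains a dense sequence $(\boldsymbol W_t,R(\boldsymbol W_t))_{t\ge1}$. Because $\ell_{\boldsymbol W}(\boldsymbol x)$ is continuous in $\boldsymbol W$, Eq. (6) holds on $\mathcal W$ exactly when it holds at every $\boldsymbol W_t$. This event is the decreasing intersection of the events for the finite sets $\{\boldsymbol W_1,\dots,\boldsymbol W_t\}$, so its probability is at least $1-\delta$. $\blacksquare$
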